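\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\len}{len}
\allowdisplaybreaks

\title{\LARGE Exact influence-weighted consensus in linear time\\
with a constant number of exact-arithmetic registers per agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with very little memory can agree on an average weighted by their $\alpha$-centralities, but the known protocol does so only asymptotically, and it can be arbitrarily slow. Known finite-time techniques take linearly many rounds, at the price of linear memory per agent. In this paper we obtain linear time and constant memory together. We consider $N$ synchronous agents that use exact arithmetic on a fixed, connected, undirected graph with asymmetric weights. Whenever the weighted average is well defined, our deterministic protocol gives every agent its exact value from round $48N$ on. The agents are anonymous, know nothing about the size of the network, store a constant number of scalars and broadcast at most ten per round. With constant memory and message size, we also compute the centralities exactly in $O(N\log N)$ rounds. This drops to $O(N)$ if one agent is marked or, for each instance, for almost every choice of two design constants. Finally, we show that deterministic anonymous broadcast protocols need $\Omega(N)$ rounds for either task, even on graphs of diameter two.
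\end{abstract}

\section{Introduction}
The $\alpha$-centrality of a node~\cite{BL} counts the walks that reach it, discounted according to their length. It remains meaningful when two neighbors value each other differently, which makes it a natural weight to use when the members of a network must merge their opinions or measurements.

In~\cite{MOG}, Montijano, Oliva and Gasparri prove that a network can estimate these weights and use them at the same time. Their agents run a cascade of local updates, which converges to the centrality vector (\cite[Theorem~1]{MOG}) and to the centrality-weighted average of the initial values (\cite[Theorem~2]{MOG}). The cascade needs no identifiers and only a few scalars per agent. Its convergence is asymptotic, however. The centrality error generally decays like $(\alpha\rho(\mathbf W))^t$, where $\rho(\mathbf W)$ is the spectral radius of the influence matrix, so no function of the network size $N$ bounds the time needed for a given accuracy.

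Several faster asymptotic schemes are available. In~\cite{Ols}, momentum and a bound on $N$ give an average with relative error $\epsilon$ in $O(N\log(1/\epsilon))$ rounds, and in~\cite{RT} averaging is accelerated by message passing. Belief propagation for asymmetric linear systems is analyzed in~\cite{Fan,ZCF}; on graphs with cycles it also converges only in the limit. In~\cite{For}, symmetric Laplacian systems are solved approximately in $N^{o(1)}(\sqrt N+D)$ rounds, where $D$ is the diameter, using identifiers and randomization.

The work closest to ours concerns exact computation in finite time. In~\cite{SH,Yuan,Char}, each agent extracts the limit of a linear iteration from a minimal polynomial and a window of its own past values, and in~\cite{Yang} this technique is applied to linear equations. Applied first to the centralities and then to the averages, it solves our problem in $O(N)$ rounds, but every agent must store up to order $N$ scalars. The exact anonymous algorithms of~\cite{DV} also take linear time, with memory and messages of polynomial size. Exact methods with little memory pay in other ways. In~\cite{HJOV} the agents must be given the eigenvalues of a matrix of the graph, and in~\cite{OSH} they run max-consensus repeatedly. Conjugate-gradient methods wait for a network-wide sum in each of up to $N$ iterations.

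Our contribution has three parts, all for synchronous agents with exact arithmetic on a fixed connected undirected graph:
i) we replace the consensus limit of~\cite[Theorem~2]{MOG} by an equality after $O(N)$ rounds, for all weights for which the value is defined, while the agents remain anonymous and deterministic and keep constant memory and message size;
ii) we do the same for the centralities, in $O(N\log N)$ rounds in general and in $O(N)$ rounds with a marked agent or with generic design constants;
iii) we prove that $\Omega(N)$ rounds are necessary in this model, even when the diameter is two.
We know of no earlier protocol with the properties in i), even for the unweighted average.

Several ingredients are borrowed. The underlying recursion is the Berlekamp--Massey algorithm~\cite{Mas}, which Wiedemann applied to sparse linear systems~\cite{Wie}. Short vector recurrences driven by one fixed linear functional appear in the IDR methods~\cite{IDR}. Our schedule is an instance of slowdown and retiming~\cite{LS}, and flooding identifiers symbol by symbol is used for leader election in~\cite{CMRZ}. What we add is a way to make the network itself hold the Berlekamp--Massey state, and a three-scalar election that finds agents able to drive the recursion consistently although they cannot be told apart.

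Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:sum} develops the basic procedure. Sections~\ref{sec:cons} and~\ref{sec:cent} apply it to consensus and to centrality. Section~\ref{sec:low} contains the lower bound, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
The agents are the $N\ge2$ nodes of a fixed, connected, undirected graph $\mathcal G$, with neighbor sets $\mathcal N_i$, distance $d(i,j)$ and Laplacian $\mathbf L$. We put $\mathbf Q=\mathbf I-\mathbf L$. The influence matrix $\mathbf W=[w_{ij}]$ may be asymmetric, and $w_{ij}=0$ whenever $i\ne j$ are not neighbors. Agent $i$ has an initial importance $z_i$ and an initial value $x_i(0)$. With $\mathbf A=\alpha\mathbf W^T$ and $\mathbf M=\mathbf I-\mathbf A$, the quantities to be computed are
\begin{equation}\label{eq:goal}
\bm\rho_\alpha=\mathbf M^{-1}\mathbf z,\qquad
x^*=\frac{\bm\rho_\alpha^T\mathbf x(0)}{\bm\rho_\alpha^T\mathbf 1}.
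\end{equation}

\begin{assumption}\label{ass}
$\mathbf M$ is invertible and $\bm\rho_\alpha^T\mathbf 1\neq0$.
\end{assumption}

This says only that~\eqref{eq:goal} makes sense. It follows from the hypotheses of~\cite{MOG}, namely $\mathbf W\ge0$, $\mathbf z\ge0$, $\mathbf z\ne\mathbf0$, $\alpha>0$ and $\alpha\rho(\mathbf W)<1$, because these give $\bm\rho_\alpha\ge\mathbf z$.

All agents start together and run the same deterministic program. The read-only input of agent $i$ consists of $\alpha$, $z_i$, $x_i(0)$, $w_{ii}$, its degree and the weights of its links. In each round it broadcasts one message. It receives the messages of its neighbors as an unordered collection, each labeled only by the weights $(w_{ij},w_{ji})$ of its link. The cascade of~\cite{MOG} works in this model.

We call a protocol \emph{light} if each agent stores $O(1)$ scalars, broadcasts $O(1)$ scalars per round, and performs $O(1)$ arithmetic operations and comparisons per received message. The constants are absolute, so the memory does not depend on the degree. Scalars are exact real numbers or integer counters; Proposition~\ref{prop:bits} treats finite word length.

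Since $\mathbf L$ is symmetric with kernel spanned by $\mathbf 1$, diagonalizing it shows that the rational matrix $(1-\xi)(\mathbf I-\xi\mathbf Q)^{-1}$ has no pole at $\xi=1$, and that
\begin{equation}\label{eq:avg}
(1-\xi)(\mathbf I-\xi\mathbf Q)^{-1}\Big|_{\xi=1}=\frac1N\mathbf 1\mathbf 1^T .
\end{equation}

\section{Distributed Summation of Linear Iterations}\label{sec:sum}
In this section the agents know a bound $\bar N\ge N$. This knowledge will be removed later.

A \emph{local system} is a pair $(\mathbf F,\mathbf v)$ of dimension $\nu N$, with $\nu$ constant. Each agent owns $\nu$ coordinates, one of which is its \emph{output}. The block $\mathbf F_{ij}$ vanishes unless $j\in\mathcal N_i\cup\{i\}$. Agent $i$ knows $\mathbf F_{ii}$ and its block of $\mathbf v$, and it can form $\mathbf F_{ij}$ from its registers and the weights of the link. Let $s_i(k)$ be its output coordinate in $\mathbf F^k\mathbf v$, and put
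\begin{equation*}
n=\nu\bar N,\qquad
\mathbf V(\xi)=\sum_{k\ge0}\xi^k\mathbf F^k\mathbf v=(\mathbf I-\xi\mathbf F)^{-1}\mathbf v .
\end{equation*}
By Cramer's rule, every entry of $\mathbf V$ has a numerator of degree less than $n$ and a denominator of degree at most $n$. Our aim is to evaluate entries of this rational function at $\xi=1$. The series need not converge there.

\subsection{Election of the leaders}
Let $\mathcal C$ be a nonempty set of \emph{candidates}, each of which knows that it is one. The set $\mathcal L$ of \emph{leaders} consists of the candidates whose sequence $s_i(0),s_i(1),\dots$ is lexicographically largest. There may be many leaders, but they all have the same output sequence. Every agent has to learn $d_i=d(i,\mathcal L)$ without storing any sequence.

Let $\omega_i$ be the sequence that starts with $1$ if $i\in\mathcal C$ and with $0$ otherwise, and continues with $s_i(0),s_i(1),\dots$. Write $\omega_i[m]$ for the word formed by its first $m$ symbols. Words are ordered as in a dictionary, so a proper prefix is smaller than its extensions. Define
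\begin{equation}\label{eq:sigma}
\sigma_i(t)=\max\{\omega_a[t+1-d(i,a)]:\ d(i,a)\le t\}.
\end{equation}
The \emph{digest} of a word $\sigma$ is its length $|\sigma|$ together with its last two symbols (one symbol if $|\sigma|=1$).

The agents generate their outputs by multiplying by $\mathbf F$ once per round. Agent $i$ also keeps and broadcasts the digest of $\sigma_i=\sigma_i(t)$, starting from $\omega_i[1]$. It updates the digest by two rules.
\begin{itemize}
\item[R1)] A neighbor $j$ is \emph{better} if $|\sigma_j|\le|\sigma_i|-2$, and is not better if $|\sigma_j|\ge|\sigma_i|+2$. Otherwise let $m$ be the smaller of the two lengths. Then $j$ is better if its $m$-th symbol is larger, or if the $m$-th symbols are equal and $\sigma_j$ is longer.
\item[R2)] The agent considers the words of its better neighbors, and also $\omega_i[t+2]$ if $|\sigma_i|=t+1$. Among the shortest of these, it selects one with the largest last symbol.
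\end{itemize}
Both rules use only digests, and they can be applied to the incoming messages one at a time.

\begin{lemma}\label{lem:elect}
The word selected in R2 is $\sigma_i(t+1)$. For $t\ge n+\bar N$ we have $d_i=t+1-|\sigma_i(t)|$.
\end{lemma}
\begin{proof}
Let $\sigma^-$ denote $\sigma$ without its last symbol. Definition~\eqref{eq:sigma} gives
\begin{gather}
\sigma_i(t+1)=\max\Big\{\omega_i[t+2],\ \max_{j\in\mathcal N_i}\sigma_j(t)\Big\}>\sigma_i(t),\label{eq:rec}\\
\sigma_j(t)\ge\sigma_i(t)^-\qquad(j\in\mathcal N_i).\label{eq:near}
\end{gather}
The inequality in~\eqref{eq:rec} holds because every word in~\eqref{eq:sigma} gains a symbol when $t$ increases, and~\eqref{eq:near} holds because $d(j,a)\le d(i,a)+1$.

Suppose that two neighbors hold words $\sigma>\sigma'$. By~\eqref{eq:near}, $\sigma^-\le\sigma'<\sigma$, and therefore
\begin{equation}\label{eq:prefix}
\sigma^-\text{ is a prefix of }\sigma'.
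\end{equation}
In particular $|\sigma|\le|\sigma'|+1$. Hence, if the lengths differ by at least two, the shorter word is the larger. If they differ by at most one, then~\eqref{eq:prefix} shows that the words agree before position $m$. Thus R1 declares $j$ better exactly when $\sigma_j>\sigma_i$.

Only $a=i$ contributes a word of length $t+1$ to~\eqref{eq:sigma}. So if $|\sigma_i|=t+1$, then $\omega_i[t+2]$ extends $\sigma_i$. Otherwise $\sigma_i$ is shorter and larger than $\omega_i[t+1]$, and hence also larger than $\omega_i[t+2]$. It follows that R2 considers precisely those words in~\eqref{eq:rec} that exceed $\sigma_i$.

By~\eqref{eq:prefix}, each of these words is a prefix of $\sigma_i$ followed by one symbol. Take two of them of different lengths. At the last position of the shorter one, the shorter exceeds $\sigma_i$, while the longer still agrees with $\sigma_i$. So the shorter is the larger. Two words of equal length differ at most in their last symbol. This proves the first claim.

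By the Cayley--Hamilton theorem, two output sequences that agree in their first $n$ terms agree forever. So the common sequence $\omega$ of the leaders exceeds every other $\omega_a$ within the first $n+1$ symbols. For $t\ge n+d_i$, the maximum in~\eqref{eq:sigma} is therefore $\omega[t+1-d_i]$. Finally, $d_i<\bar N$.
\end{proof}

\subsection{The summation rule}
Start from $\mathbf v_0=\mathbf v$, $\gamma_0=1$, $\mathbf p_0=\mathbf u_0=\mathbf q_0=\mathbf 0$ and $\beta_0=\ell_0=0$. For $k=0,\dots,2n-1$, let $\delta_k$ be the output coordinate of $\mathbf v_k$ at a leader, and set
\begin{subequations}\label{eq:bm}
\begin{align}
\mathbf v_{k+1}&=\mathbf F(\mathbf v_k-\delta_k\mathbf u_k),\label{eq:bma}\\
\mathbf p_{k+1}&=\mathbf p_k+\mathbf v_k-\delta_k(\mathbf q_k+\mathbf u_k),\\
\gamma_{k+1}&=\gamma_k-\delta_k\beta_k .
\end{align}
If $\delta_k\ne0$ and $2\ell_k\le k$, step $k$ is a \emph{save step}, and
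\begin{align}
(\mathbf u_{k+1},\mathbf q_{k+1},\beta_{k+1})&=(\mathbf v_k,\mathbf p_k,\gamma_k)/\delta_k,\\
\ell_{k+1}&=k+1-\ell_k .
\end{align}
\end{subequations}
In all other steps $\mathbf u,\mathbf q,\beta,\ell$ keep their values.

If every $\delta_k$ were replaced by zero, $\mathbf p_k$ would be the partial sum of the series $\sum_j\mathbf F^j\mathbf v$. The correction subtracts a multiple of one saved iterate, and $\gamma_k$ records the resulting change of scale.

Write the generating function of the leaders' output in lowest terms as $S=P_*/C_*$, with $C_*(0)=1$.

\begin{lemma}\label{lem:bm}
All leaders obtain the same $\delta_k$. If $S$ has no pole at $1$, then $\gamma_{2n}\ne0$, and
\begin{equation}\label{eq:value}
V_a(1)=(\mathbf p_{2n})_a/\gamma_{2n}
\end{equation}
for every coordinate $a$ such that $C_*V_a$ is a polynomial. In particular, this holds for the output coordinate of a leader.
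\end{lemma}
\begin{proof}
We first recall the Berlekamp--Massey argument~\cite{Mas}, and then identify~\eqref{eq:bm} with it. For polynomials $C,P$ put $\len(C,P)=\max\{\deg C,1+\deg P\}$, with $\deg0=-\infty$. Let $n_*=\len(C_*,P_*)$, so that $n_*\le n$.

Start from $(C_0,P_0)=(1,0)$, $(B_0,R_0)=(0,-1)$ and $\ell_0=0$. For now, define $\delta_k$ as the coefficient of $\xi^k$ in $C_kS-P_k$. Update $\ell_k$ as in~\eqref{eq:bm}, and put
\begin{align*}
(C_{k+1},P_{k+1})&=(C_k,P_k)-\delta_k(B_k,R_k),\\
(B_{k+1},R_{k+1})&=\begin{cases}\xi(C_k,P_k)/\delta_k&\text{in a save step},\\ \xi(B_k,R_k)&\text{otherwise}.\end{cases}
\end{align*}
Induction gives $C_k(0)=1$, $B_k(0)=0$, $\deg B_k\le k$, $0\le\ell_k\le k$, and
\begin{align*}
C_kS-P_k&=O(\xi^k),&\len(C_k,P_k)&\le\ell_k,\\
B_kS-R_k&=\xi^k+O(\xi^{k+1}),&\len(B_k,R_k)&\le k+1-\ell_k .
\end{align*}
For the lengths, note that $k+1-\ell_k>\ell_k$ in a save step, while in any other step either $\delta_k=0$ or $k+1-\ell_k\le\ell_k$.

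The polynomial
\[
C_kP_*-P_kC_*=C_*(C_kS-P_k)
\]
has degree at most $\ell_k+n_*-1$. It is divisible by $\xi^k$, and its coefficient of $\xi^k$ is $\delta_k$. Hence $\delta_k\ne0$ implies $k+1-\ell_k\le n_*$, and so $\ell_k\le n_*$ for all $k$. For $k=2n$ the polynomial must then vanish. By coprimality, $(C_{2n},P_{2n})$ is a polynomial multiple of $(C_*,P_*)$. Its length is at most $n_*$ and $C_{2n}(0)=1$, so $C_{2n}=C_*$.

Write $[\xi^j]$ for extraction of a coefficient. We claim that
\begin{align*}
\mathbf v_k&=[\xi^k]\,C_k\mathbf V,&\mathbf p_k&=\textstyle\sum_{j<k}[\xi^j]\,C_k\mathbf V,&\gamma_k&=C_k(1),\\
\mathbf u_k&=[\xi^k]\,B_k\mathbf V,&\mathbf q_k&=\textstyle\sum_{j<k}[\xi^j]\,B_k\mathbf V,&\beta_k&=B_k(1).
\end{align*}
This holds for $k=0$. Suppose that it holds for $k$. Since $\deg P_k<k$, the output of $\mathbf v_k$ at every leader is $[\xi^k](C_kS-P_k)$, so the two definitions of $\delta_k$ agree. Since $\deg C_{k+1}\le k$,
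\[
[\xi^{k+1}]\,C_{k+1}\mathbf V=\mathbf F\,[\xi^k]\,C_{k+1}\mathbf V=\mathbf F(\mathbf v_k-\delta_k\mathbf u_k).
\]
The other five identities follow from linearity and from the fact that multiplication by $\xi$ shifts coefficients by one place.

Thus $\gamma_{2n}=C_*(1)\ne0$. If $C_*V_a$ is a polynomial, its degree is less than $2n$. Then $(\mathbf p_{2n})_a$ is the sum of all its coefficients, which is $C_*(1)V_a(1)$.
\end{proof}

Every step of~\eqref{eq:bm} needs a number that only the leaders can compute. The next lemma shows that the leaders can proceed without waiting for it to cross the network.

\begin{lemma}\label{lem:time}
Given the distances $d_i$, a light protocol executes~\eqref{eq:bm} in $4n+\bar N$ rounds, with at most $\nu+2$ scalars per message. If $S$ has no pole at $1$, every agent learns $S(1)$ within the same time.
\end{lemma}
\begin{proof}
Agent $i$ keeps its blocks of the four vectors and its own copies of $k,\ell_k,\gamma_k,\beta_k$. It executes step $k$ at time $2k+d_i$. In the following round it broadcasts $\delta_k$, the parity of $k$, and its block of $\mathbf v_k-\delta_k\mathbf u_k$.

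We check inductively that the data arrive in time. Because the graph is undirected, $|d_i-d_j|\le1$ for $j\in\mathcal N_i$. The message of step $k$ from $j$ therefore arrives at time
\[
2k+d_j+1\in[\,2k+d_i,\ 2(k+1)+d_i\,].
\]
On arrival, its vector part is multiplied by $\mathbf F_{ij}$ and added to a running sum, to which the agent also adds its own term. So the agent's block of~\eqref{eq:bma} is complete when step $k+1$ is due. At most two such sums are open at any time, and the parity distinguishes them.

A leader reads $\delta_k$ from its own block. Any other agent has a neighbor with $d_j=d_i-1$, whose message delivers $\delta_k$ at time $2k+d_i$. By Lemma~\ref{lem:bm}, all copies of $\delta_k$ are equal. The leaders know $S(1)$ by time $4n$, and relaying it to the other agents takes fewer than $\bar N$ rounds.
\end{proof}

\section{Exact Influence-Based Weighted Consensus}\label{sec:cons}
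For a vector $\mathbf b$ whose $i$-th entry is known to agent $i$, consider the local system
\begin{subequations}\label{eq:casc}
\begin{align}
\mathbf r(k+1)&=\mathbf A\mathbf r(k),\\
\mathbf e(k+1)&=\mathbf Q\mathbf e(k)+\diag(\mathbf b)(\mathbf A-\mathbf I)\mathbf r(k),
\end{align}
\end{subequations}
with $\mathbf r(0)=\mathbf z$, $\mathbf e(0)=\diag(\mathbf b)\mathbf z$ and outputs $e_i$. Here $\nu=2$. As in~\cite{MOG}, the increments of the centrality iteration drive an averaging iteration. Our version is linear, because the division is postponed to the end, and neither iteration has to be stable.

A \emph{run with bound $\bar N$} treats $\mathbf b=\mathbf x(0)$ and $\mathbf b=\mathbf 1$ in parallel. For each of them, the agents elect leaders for $3\bar N$ rounds, with every agent a candidate. They then execute~\eqref{eq:bm} for $9\bar N$ rounds, starting again from the initial state. At the end, agent $i$ sets its estimate $x_i$ to the quotient of the two values $S(1)$.

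If no bound is known, the agents perform consecutive runs with $\bar N=1,2,4,\dots$, each from the original inputs. Estimates change only at the end of a run. To keep a run with $\bar N<N$ well defined, a missing value or a quotient by zero is read as $0$, and conflicting values are resolved by taking the largest. The result of such a run plays no role.

\begin{theorem}\label{thm:cons}
Let Assumption~\ref{ass} hold. The protocol above is light and broadcasts at most ten scalars per agent and round. Without any knowledge of $N$, it achieves
\begin{equation*}
\mathbf x(t)=x^*\mathbf 1\qquad\text{for all }t\ge48N .
\end{equation*}
If a bound $\bar N\ge N$ is known, a single run terminates with $x^*$ at every agent after $12\bar N$ rounds.
\end{theorem}
\begin{proof}
The generating function of $\mathbf r$ is $\mathbf R(\xi)=(\mathbf I-\xi\mathbf A)^{-1}\mathbf z$. That of $\mathbf e$ satisfies
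\[
(\mathbf I-\xi\mathbf Q)\mathbf E=\diag(\mathbf b)\big(\mathbf z+\xi(\mathbf A-\mathbf I)\mathbf R\big).
\]
Since $\mathbf z+\xi\mathbf A\mathbf R=\mathbf R$, we obtain
\begin{equation}\label{eq:E}
\mathbf E(\xi)=(1-\xi)(\mathbf I-\xi\mathbf Q)^{-1}\diag(\mathbf b)\,\mathbf R(\xi).
\end{equation}
By~\eqref{eq:avg} and Assumption~\ref{ass}, $\mathbf E$ has no pole at $1$, and
\[
\mathbf E(1)=\frac{\mathbf b^T\bm\rho_\alpha}{N}\,\mathbf 1 .
\]
So $S(1)=\mathbf b^T\bm\rho_\alpha/N$, whichever agents are the leaders.

Let $\bar N\ge N$ and $n=2\bar N$. By Lemma~\ref{lem:elect}, the distances are known after $n+\bar N=3\bar N$ rounds. By Lemmas~\ref{lem:bm} and~\ref{lem:time}, every agent knows $S(1)$ after another $4n+\bar N=9\bar N$ rounds. The quotient of the two values is $x^*$.

For each $\mathbf b$, a message has five scalars during the election (two coordinates and a digest) and at most four afterwards. Finally, the first guess $\bar N\ge N$ satisfies $\bar N<2N$, and its run ends at time $12(2\bar N-1)<48N$. All later runs return the same value.
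\end{proof}

\begin{remark}[Average consensus]
For $\mathbf W=\mathbf 0$ and $\mathbf z=\mathbf 1$, Theorem~\ref{thm:cons} computes the exact average in linear time with constant memory.
\end{remark}

A real register can hold unlimited information, so it is fair to ask whether the saving in memory is an artifact of the model. The next result shows that it survives when bits are counted.

\begin{proposition}\label{prop:bits}
Let Assumption~\ref{ass} hold, and let the agents know integers $\bar N\ge N$ and $U\ge2$. Suppose that every $\alpha w_{ij}$, $z_i$ and $x_i(0)$ has the form $m/U$, with $m$ an integer and $|m|\le U^2$. Then $x^*$ can be computed exactly in $12\bar N$ rounds, with $O(\bar N\log(\bar NU))$ bits of working memory per agent and the same bound on message size.
\end{proposition}
\begin{proof}
Put $K=(2\bar NU^2)^{\bar N+1}$, and let $p$ be the smallest prime above $2K^2$, so that $p\le4K^2$. Perform the run modulo $p$, ordering the residues as $0<1<\dots<p-1$. Lemmas~\ref{lem:elect}--\ref{lem:time} use only the field axioms and a total order on the symbols, so they remain valid.

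Every entry of~\eqref{eq:E} is a quotient of polynomials over $\mathbb Z[1/U]$ with denominator
\[
\det(\mathbf I-\xi\mathbf A)\,\det(\mathbf I-\xi\mathbf Q)/(1-\xi).
\]
This denominator equals $1$ at $\xi=0$. By the matrix-tree theorem it equals $NT\det\mathbf M$ at $\xi=1$, where $T\le N^{N-2}$ is the number of spanning trees of $\mathcal G$. The integers $U$, $NT$ and $\det(U\mathbf M)$ are nonzero and at most $K$ in absolute value, so they are invertible modulo $p$. Hence the run returns the residues of $\mathbf b^T\bm\rho_\alpha/N$.

Now $x^*$ is the quotient of the integers $(U\mathbf b)^T\adj(U\mathbf M)(U\mathbf z)$ for $\mathbf b=\mathbf x(0)$ and $\mathbf b=\mathbf 1$. Both are at most $K$ in absolute value, and the second is nonzero. So the agents obtain the residue of $x^*$. Since $p>2K^2$, only one rational number with numerator and denominator bounded by $K$ has this residue. Each agent finds it locally using $O(\log p)$ bits, for instance by rational reconstruction~\cite{GG}.
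\end{proof}

\begin{remark}[Memory demands]
If $\bar N=O(N)$ and $U\ge N$, this memory is within a constant factor of the worst-case length of the answer. Indeed, take a path whose only nonzero weights are $\alpha w_{k,k+1}=U$, with $\mathbf z=(1,0,\dots,0)^T$ and $x_k(0)\in\{0,\dots,U-1\}$. The centralities are $U^{k-1}$, so $x^*$ takes $U^N$ distinct values.
\end{remark}

\section{Exact Estimation of Node $\alpha$-Centrality}\label{sec:cent}
For consensus it was enough to apply~\eqref{eq:value} at the leaders. To obtain the centralities we need it at every agent, and it can fail if some mode of the iteration is invisible to the leaders. We give two ways of excluding such modes.

The first uses a symmetric system that is excited exactly where it is observed. With $\mathbf Z=\diag(\mathbf z)$ and a nonempty set $\mathcal C$ of agents, put
\begin{equation}\label{eq:H}
\mathbf H=\begin{bmatrix}\mathbf 0&\mathbf M^T&\mathbf 0\\ \mathbf M&\mathbf 0&-\mathbf Z\\ \mathbf 0&-\mathbf Z&\mathbf L\end{bmatrix},\qquad
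\mathbf g=\begin{bmatrix}\mathbf 0\\ \mathbf 0\\ \mathbf 1_{\mathcal C}\end{bmatrix},
\end{equation}
where $\mathbf 1_{\mathcal C}$ is the indicator vector of $\mathcal C$. The local system is $\mathbf F=\mathbf I-\mathbf H$, $\mathbf v=\mathbf H\mathbf g$, with the outputs in the third block. Forming $\mathbf v$ takes one round. We call $\mathcal C$ \emph{consistent} if all its members have the same output sequence in this system.

The second way uses two real constants $\theta_1,\theta_2$ that are written into the common program. The agents compute $\mathbf b=\sum_{k<\bar N}\theta_1^k\mathbf A^k\mathbf z$ in $\bar N$ rounds, and then use the local system
\begin{equation}\label{eq:gen}
\begin{aligned}
\mathbf r(k+1)&=\mathbf A\mathbf r(k),&\mathbf r(0)&=\mathbf z,\\
\mathbf y(k+1)&=\theta_2\mathbf Q\mathbf y(k)+\diag(\mathbf b)\mathbf r(k),&\mathbf y(0)&=\mathbf 0,
\end{aligned}
\end{equation}
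with outputs $y_i$.

\begin{theorem}\label{thm:cent}
Let $\mathbf M$ be invertible. There are light protocols, using no knowledge of $N$, whose estimates satisfy $\mathbf c(t)=\bm\rho_\alpha$ for all $t\ge t_0$, where
\begin{itemize}
\item[a)] $t_0=O(N\log N)$ for every instance;
\item[b)] $t_0=O(N)$ for every instance in which exactly one agent is marked;
\item[c)] $t_0=O(N)$ without a marked agent, for all $(\theta_1,\theta_2)$ outside a set of measure zero that depends on the instance.
\end{itemize}
The implied constants are absolute.
\end{theorem}
\begin{proof}
It suffices to describe a run whose duration depends only on $\bar N$ and which is correct for $\bar N\ge N$. The guesses are then doubled as in Section~\ref{sec:cons}.

Suppose first that $\mathcal C$ is consistent, so that the election among $\mathcal C$ gives $\mathcal L=\mathcal C$. Let $\bm\Pi_\lambda$ be the orthogonal spectral projectors of the symmetric matrix $\mathbf H$. Then
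\begin{align*}
\mathbf V(\xi)&=\sum_{\lambda\ne0}\frac{\lambda\,\bm\Pi_\lambda\mathbf g}{1-\xi(1-\lambda)},\\
S(\xi)&=\frac{\mathbf g^T\mathbf V(\xi)}{|\mathcal C|}
=\frac1{|\mathcal C|}\sum_{\lambda\ne0}\frac{\lambda\,\|\bm\Pi_\lambda\mathbf g\|^2}{1-\xi(1-\lambda)} .
\end{align*}
Neither function has a pole at $1$. Every pole of $\mathbf V$ is simple and is also a pole of $S$, so $C_*\mathbf V$ is a polynomial. By Lemmas~\ref{lem:elect}--\ref{lem:time}, in $O(\bar N)$ rounds each agent obtains its coordinates of
\[
\mathbf g-\mathbf V(1)=\bm\Pi_0\mathbf g .
\]
For a vector in the kernel of $\mathbf H$, the first block row forces the second block to vanish. The third row then forces the third block to be constant, and the second row determines the first block. So the kernel is spanned by $(\bm\rho_\alpha,\mathbf 0,\mathbf 1)$, and
\[
\bm\Pi_0\mathbf g=\frac{|\mathcal C|}{\|\bm\rho_\alpha\|^2+N}\,(\bm\rho_\alpha,\mathbf 0,\mathbf 1).
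\]
Each agent obtains its centrality by dividing its first coordinate by its third. A singleton is consistent, which proves b).

For a), we find a consistent set by halving. Start with all agents in $\mathcal C$. In each phase, elect the leaders $\mathcal L\subseteq\mathcal C$ for the system~\eqref{eq:H} built from the current $\mathcal C$. Then compute $|\mathcal L|/|\mathcal C|$ by one run of Theorem~\ref{thm:cons}, with zero weights, importances $\mathbf 1_{\mathcal C}$ and initial values $\mathbf 1_{\mathcal L}$. If the ratio is $1$, then $\mathcal C$ is consistent and is kept. Otherwise $\mathcal C$ is replaced by $\mathcal L$ if the ratio is at most $1/2$, and by $\mathcal C\setminus\mathcal L$ if it is larger.

Each replacement leaves a nonempty set of at most half the size. Hence $\mathcal C$ is consistent after $\lfloor\log_2\bar N\rfloor$ phases of $O(\bar N)$ rounds each. Only one membership bit per agent is carried from one phase to the next. This proves a).

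For c), let every agent be a candidate in~\eqref{eq:gen}. The outputs have generating function
\[
\mathbf Y(\xi)=\xi(\mathbf I-\theta_2\xi\mathbf Q)^{-1}\diag(\mathbf b)\mathbf R(\xi).
\]
Let $\xi_0\in\mathbb C$ be a pole of $\mathbf R$, and let $\mathbf f\ne\mathbf 0$ be the leading Laurent coefficient there. Then $\xi_0\ne0$. For an agent $i$, consider the rational function
\[
\phi(\theta_1,\theta_2)=\big[(\mathbf I-\theta_2\xi_0\mathbf Q)^{-1}\diag(\mathbf b)\mathbf f\big]_i .
\]
By~\eqref{eq:avg}, $(1-\theta_2\xi_0)\phi$ tends to
\[
\frac{\mathbf b^T\mathbf f}{N}=\frac1N\sum_{k<\bar N}\theta_1^k(\mathbf A^k\mathbf z)^T\mathbf f
\]
as $\theta_2\to1/\xi_0$. The vector $\mathbf f$ lies in the complex span of the real vectors $\mathbf z,\dots,\mathbf A^{N-1}\mathbf z$, and hence so does its conjugate $\bar{\mathbf f}$. Since $\bar{\mathbf f}^T\mathbf f\ne0$, the last polynomial is not identically zero, and neither is $\phi$.

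There are finitely many pairs $(i,\xi_0)$ and countably many guesses $\bar N\ge N$. So for almost every $(\theta_1,\theta_2)\in\mathbb R^2$, all the values $\phi$ are nonzero, and all the matrices $\mathbf I-\theta_2\xi_0\mathbf Q$ and $\mathbf I-\theta_2\mathbf Q$ are invertible. In that case every $Y_i$ is regular at $1$ and has every pole of $\mathbf R$ with its full order. Thus $C_*\mathbf R$ is a polynomial, whichever agents are the leaders. Lemmas~\ref{lem:elect}--\ref{lem:time} give each agent its entry of $\mathbf R(1)=\bm\rho_\alpha$ in $O(\bar N)$ rounds.
\end{proof}

\begin{remark}[Identifiers]
If the agents have distinct identifiers, each run can begin by marking the largest one through max-consensus. Case b) then applies.
\end{remark}

\section{A Lower Bound on the Number of Rounds}\label{sec:low}
On a path, $x^*$ can depend on data $N-1$ hops away, so linear time is needed in the worst case. The following argument, of the indistinguishability type introduced in~\cite{Ang}, shows that in our model a small diameter does not help.

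\begin{theorem}\label{thm:low}
Let $N=4m+1$ with $m\ge1$. There are two instances on the same $N$ agents, both of diameter two and both satisfying the hypotheses of~\cite{MOG}, with the following properties. The initial values lie in $\{0,1\}$, one instance has $x^*>1/2$, and the other has $x^*=0$. Under any deterministic protocol in the model of Section~\ref{sec:pre}, even with unlimited memory and message size and with $N$ known, every agent has the same state in both instances at all times $t\le m-1$. The centrality vectors of the two instances also differ.
\end{theorem}
\begin{proof}
Take two paths $a_1,\dots,a_{2m}$ and $b_1,\dots,b_{2m}$. On their links put $w_{ij}=2$ if $j$ follows $i$, and weight $0$ in the opposite direction. Add a hub that is joined to all other agents by links with zero weights. Let $\alpha=1$, let $\mathbf z$ be the indicator of $a_1$, and let $\mathbf x(0)$ be the indicator of $a_{2m}$. The second instance replaces the links $a_ma_{m+1}$ and $b_mb_{m+1}$ by $a_mb_{m+1}$ and $b_ma_{m+1}$, with the same weights. In both instances $\mathbf W$ is nilpotent.

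In the first instance, $a_k$ has centrality $2^{k-1}$ and all other agents have centrality $0$. Hence $x^*=2^{2m-1}/(2^{2m}-1)>1/2$. In the second, $a_{2m}$ has centrality $0$, and so $x^*=0$.

We prove two statements by induction on $t\le m-1$: every agent has the same state in both instances, and $a_k$ and $b_k$ have the same state whenever $t+1<k<2m-t$. Both hold for $t=0$. If $t\le m-2$, this range contains $m$ and $m+1$. Exchanging the two links therefore changes no received message, which gives the first statement at time $t+1$. For $t+2<k<2m-t-1$, the agents $a_k$ and $b_k$ receive equal messages from their predecessors, from their successors and from the hub. This gives the second statement.
\end{proof}

\section{Conclusions}\label{sec:end}
On a fixed connected undirected graph, synchronous anonymous agents with a constant number of exact registers can compute the influence-weighted consensus value exactly in $O(N)$ rounds. The bound does not depend on $\alpha$ or on the weights, and its order cannot be improved in this model. The centralities are obtained in the same time with a marked agent or with generic design constants. Without either, a factor $\log N$ remains between Theorems~\ref{thm:cent} and~\ref{thm:low}.

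The protocols rely on exact tests of equality, and we make no claim about their behavior in floating-point arithmetic. For rational data, Proposition~\ref{prop:bits} gives a consensus implementation that involves no rounding. We leave open whether the logarithmic factor can be removed, and whether the same resources suffice on directed or time-varying communication graphs.

\end{document}
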